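\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\F{\mathcal F}
\def\N{\mathcal N}
\def\One{\mathbf 1}
\def\Cov{\mathrm{Cov}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{A Direct Proof of the Asymptotics of Stochastic Gradient Descent with Dropout in Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a self-contained proof of the limit theory of Li, Schmidt-Hieber and Wu for stochastic gradient descent (SGD) with dropout in linear regression: geometric-moment contraction, the quenched central limit theorem for the averaged iterates, and their Gaussian approximation at the optimal rate $o(n^{1/q})$. The existing proofs of the last result rest on strong approximation theorems for time series, which in turn rest on the multivariate Koml\'os--Major--Tusn\'ady theory. We use neither. The Gaussian coupling is the solution of one ordinary differential equation, an Ornstein--Uhlenbeck flow in which every Haar coefficient moves at a speed inverse to the length of its support. A Taylor expansion and the triangle inequality bound the error. The proof covers a larger range of learning rates, allows a singular long-run covariance matrix, and gives the rate almost surely.
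\end{abstract}

\noindent\textbf{\textit{Keywords:}} stochastic gradient descent, dropout regularization, quenched invariance principle, Stein's method, Ornstein--Uhlenbeck flow

\section{Introduction}

Dropout trains a model while a random subset of its units is switched off at every step \citep{srivastava}. In linear regression, averaging over this randomness produces an $\ell^2$-penalty, but with a constant learning rate the iterates typically keep fluctuating around the penalized solution \citep{clara}.

\citet{lsw} describe these fluctuations for stochastic gradient descent (SGD). Their main result has three parts, Theorems 5--7 of their paper. The iterates satisfy geometric-moment contraction (GMC) in $L^q$. Their averages obey a central limit theorem (CLT) from every starting point. For $q>2$, their partial sums can be coupled with a Gaussian random walk up to an error $o_{\PP}(n^{1/q})$.

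Almost all of the difficulty lies in the third part, which is deduced from a theorem of \citet{karmakar}. The proof of that theorem conditions on the innovations at block boundaries and applies the coupling of \citet{gotze}. It then regroups the resulting random covariance matrices, restores their positive definiteness, and applies the same coupling again. The G\"otze--Zaitsev theorem is itself a deep multivariate extension of the construction of \citet{kmt}, abbreviated KMT. Our aim is to replace this whole chain by a direct argument.

\textit{Contributions.} We prove all three parts. The outside results we need are of textbook level: the CLT for i.i.d.\ vectors, Bernstein's inequality, maximal coupling, and the existence of flows of Lipschitz vector fields.
\begin{itemize}
\item[(1)] We construct a Gaussian coupling for bounded $1$-dependent vectors (Proposition~\ref{prop_flow}). It treats all scales at once and needs no quantile transform, local limit theorem, or induction over scales. This is the new ingredient and the source of the simplification.
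\item[(2)] The coupling loses logarithmic factors. We recover the exact rate $o(n^{1/q})$ by applying it to the blocks of moderate size and absorbing the few large blocks into a shift of the Gaussian vector.
\item[(3)] We obtain GMC and the CLT in a few lines each, under a weaker condition on the learning rate. These two arguments are standard ones, shortened for the present setting.
\end{itemize}

Section~\ref{sec_model} sets up the recursion, Section~\ref{sec_main} states the limit theorems, and Section~\ref{sec_flow} describes the coupling. Complete proofs are in the Appendix.

\subsection{Background}

\textbf{Stochastic gradient descent.} The series solution of a random affine recursion is classical \citep{brandt}, as is the reduction of averages to a martingale \citep{gordin,polyak}. \citet{mou} use this reduction to prove a CLT for linear stochastic approximation with constant step size. \citet{llrw} prove GMC and quenched limit theorems for strongly convex losses. Our contraction estimate is the usual computation behind the $2$-smoothness of $L^q$ \citep{pinelis,rio}. Its second-derivative bound also occurs in the proof of the moment inequality of \citet{lsw}.

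\noindent\textbf{Strong approximation.} \citet{blw} reached the KMT rate for scalar functions of i.i.d.\ sequences, and \citet{karmakar} extended their method to vectors. The closest recent work is \citet{liwu}. They obtain the rate almost surely, for possibly singular covariances and under a sharp polynomial dependence condition. The almost sure form of our Theorem~\ref{thm_sip} therefore also follows from their theorem and GMC. Their proof starts from the G\"otze--Zaitsev coupling on short blocks and merges blocks by a recursive Gaussian transport. For linear processes they also use a change of variables in Haar coordinates, controlled in total variation. These three papers allow much slower decay of dependence than we do. From this literature we keep the standard preparation by finite memory, truncation and stretches of geometrically growing length.

\noindent\textbf{Transport and Stein's method.} Bounding a transport cost by the integrated velocity of the Ornstein--Uhlenbeck flow goes back to \citet{otto}. \citet{lnp}, \citet{bonis} and \citet{fang} estimate this velocity by Stein's method. Our expansion over nested neighborhoods is the familiar one for local dependence \citep{bkr}. \citet{chatterjee} and \citet{bg} prove scalar KMT theorems by combining Stein's method with a dyadic induction. The dyadic decomposition itself is due to KMT. What we add is the choice of speeds in \eqref{eq_Lambda}, which lets one flow control all partial sums. We have not seen it used for this purpose.

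\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$- and maximum norms, and $\|\cdot\|$ for the operator norm. For a random vector, $\|Y\|_q=(\EE|Y|^q)^{1/q}$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on the model and on fixed exponents, but not on time indices or block lengths. A sequence is \emph{$1$-dependent} if any two subfamilies whose index sets are at distance at least $2$ are independent. Probability spaces are extended whenever further randomness is needed.

\section{Dropout Regularization in SGD}\label{sec_model}

Let $(x_k,\epsilon_k)\in\RR^d\times\RR$, $k\in\ZZ$, be i.i.d., and let $y_k=x_k^\top\beta^*+\epsilon_k$. No coordinate of $x_k$ is almost surely zero. Independently of the data, let $D_k$ be i.i.d.\ diagonal matrices with independent $\mathrm{Bernoulli}(p)$ diagonal entries, $0<p<1$. With $z_k=D_kx_k$, SGD with dropout and learning rate $\alpha>0$ is
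\begin{equation}\label{eq_sgd}
\beta_k=\beta_{k-1}+\alpha z_k(y_k-z_k^\top\beta_{k-1}).
\end{equation}
Fix $q\ge2$.

\begin{assumption}[Moments]\label{asm_moment}
$\EE|x_1|^{2q}+\EE|\epsilon_1x_1|^q<\infty$.
\end{assumption}

The matrix $H=\EE[z_1z_1^\top]=p^2\EE[x_1x_1^\top]+p(1-p)\mathrm{Diag}(\EE[x_1x_1^\top])$ is positive definite. The target of the algorithm is the $\ell^2$-regularized least-squares solution $\breve\beta=H^{-1}\EE[z_1y_1]$. The error $\theta_k=\beta_k-\breve\beta$ satisfies
\begin{equation}\label{eq_affine}
\theta_k=A_k\theta_{k-1}+b_k,\qquad A_k=I-\alpha z_kz_k^\top,\qquad b_k=\alpha z_k(y_k-z_k^\top\breve\beta).
\end{equation}
The innovations $\xi_k=(A_k,b_k)$ are i.i.d.\ with finite $q$-th moments, and $\EE b_k=0$. Put $\F_k=\sigma(\xi_j:j\le k)$.

\begin{assumption}[Learning rate]\label{asm_rate}
With $\mu_q(v)=\|z_1z_1^\top v\|_q$, every unit vector $v$ satisfies
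\[
(q-1)\,\alpha\,\mu_q(v)^2<2\,v^\top Hv .
\]
\end{assumption}

\begin{remark}[Comparison of assumptions]
The learning-rate condition of \citet{lsw} has the additional factor $(1+\alpha\mu_q(v))^{q-2}\ge1$ on the left, so it implies Assumption~\ref{asm_rate}. Their condition $\EE|x_1|^{2q}+\EE|\epsilon_1|^{2q}<\infty$ implies Assumption~\ref{asm_moment}. Both of our assumptions persist when $q$ is lowered to $2$. For the CLT it is therefore enough that $\EE|x_1|^4<\infty$, that the noise is independent of $x_1$ with finite variance, and that Assumption~\ref{asm_rate} holds.
\end{remark}

\section{Asymptotic Properties of Dropout in SGD}\label{sec_main}

Assumptions~\ref{asm_moment} and~\ref{asm_rate} are in force throughout this section. The three theorems below contain Theorems 5, 6 and 7 of \citet{lsw}, respectively.

\subsection{Geometric-Moment Contraction}\label{sec_gmc}

\begin{theorem}[GMC]\label{thm_gmc}
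We have $r:=\sup_{|v|=1}\|A_1v\|_q<1$. Two solutions of \eqref{eq_sgd} with the same data and dropout matrices, started at $\beta_0,\beta_0'\in\RR^d$, satisfy
\[
\|\beta_k-\beta_k'\|_q\le r^k|\beta_0-\beta_0'|,\qquad k\ge1.
\]
Both statements also hold with any exponent in $[1,q]$ in place of $q$. The recursion has a stationary solution $\beta_k^\circ\in L^q$ with mean $\breve\beta$. Its law $\pi_\alpha$ is the only stationary distribution, and $\beta_k\Rightarrow\pi_\alpha$ for every $\beta_0$.
\end{theorem}

\subsection{Ruppert--Polyak Averaging}\label{sec_average}

The fluctuations of the averages are governed by the long-run covariance matrix
\[
\Sigma=\sum_{k\in\ZZ}\Cov(\beta_0^\circ,\beta_k^\circ),
\]
which may be singular.

\begin{theorem}[Quenched CLT]\label{thm_clt}
The series defining $\Sigma$ converges absolutely, and for every $\beta_0\in\RR^d$,
\[
\sqrt n\Big(\frac1n\sum_{k=1}^n\beta_k-\breve\beta\Big)\Rightarrow\N(0,\Sigma).
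\]
\end{theorem}

\begin{theorem}[Quenched invariance principle]\label{thm_sip}
Let $q>2$. On an extension of the probability space there are i.i.d.\ vectors $\zeta_k\sim\N(0,I_d)$ such that, almost surely,
\[
\max_{i\le n}\Big|\sum_{k=1}^i(\beta_k-\breve\beta)-\Sigma^{1/2}\sum_{k=1}^i\zeta_k\Big|=o(n^{1/q}).
\]
This holds simultaneously for all $\beta_0\in\RR^d$, and for the stationary solution.
\end{theorem}

\begin{remark}[Parallel runs]
Once $r<1$ is known, the proofs use only the form $\theta_k=A_k\theta_{k-1}+b_k$, with i.i.d.\ coefficients and centered $b_k\in L^q$. They therefore apply jointly to runs with several admissible learning rates. Indeed, the stacked recursion has a block-diagonal matrix $A$ with blocks $A^{(i)}$, and Minkowski's inequality in $L^{q/2}$ gives $\|Av\|_q^2\le\sum_i\|A^{(i)}v_i\|_q^2\le(\max_ir_i)^2|v|^2$.
\end{remark}

\section{Gaussian Coupling by a Multiscale Flow}\label{sec_flow}

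This section does not involve SGD. Let $N=2^{L-1}$ for an integer $L\ge1$, and let $X=(X_1,\dots,X_N)$ be a $1$-dependent sequence of centered vectors in $\RR^d$. Suppose that for some $2<s<3$, $J\ge1$, $\kappa\ge1$ and $\gamma\le1$,
\begin{equation}\label{eq_hyp}
|X_j|\le J,\qquad \EE|X_j|^s\le\kappa,\qquad \big\|\EE[X_jX_k^\top]-\One_{\{j=k\}}I_d\big\|\le\gamma\qquad\text{for all }j,k.
\end{equation}
Let $Z$ be standard Gaussian in $(\RR^d)^N$ and independent of $X$, and fix $\ell\ge2$. The implicit constants in this section and in Appendix~\ref{app_flow} depend only on $d$, $s$ and $\ell$.

\begin{proposition}[Coupling of bounded vectors]\label{prop_flow}
There is a standard Gaussian vector $G\in(\RR^d)^N$, which is a function of $(X,Z)$, such that
\[
\max_{i\le N}\Big\|\sum_{j=1}^i(X_j-G_j)\Big\|_\ell\lesssim L^2\big(J+\gamma N^{1/2}+\kappa N^{(3-s)/2}\big).
\]
\end{proposition}

The Haar basis of $\RR^N$ consists of the constant unit vector and, for each dyadic interval of length at least $2$, the unit vector supported there that takes opposite constant values on the two halves. Let $n_\psi$ be the length of the support of a Haar vector $\psi$, and define a symmetric matrix $\Lambda$ by
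\begin{equation}\label{eq_Lambda}
\Lambda\psi=\psi/n_\psi .
\end{equation}
An $N\times N$ matrix $T$ acts on $(\RR^d)^N$ by $(TX)_j=\sum_kT_{jk}X_k$, and $a^\top X=\sum_ja_jX_j$ for $a\in\RR^N$. We obtain $G$ by following the velocity field of the interpolation
\begin{equation}\label{eq_interp}
X(t)=C_tX+S_tZ,\qquad C_t=e^{-t\Lambda},\qquad S_t=(I-C_t^2)^{1/2}.
\end{equation}
Two lemmas control the velocity.

\begin{lemma}[Haar estimates]\label{lem_haar}
Let $u\in\RR^N$ be the indicator of $\{1,\dots,i\}$. For all $i,j\le N$ and $t\ge0$,
\[
(\Lambda^{-1})_{jj}=L,\qquad |\Lambda C_tu|_1\le Le^{-t/N},\qquad |(I-C_t)u|_\infty\le L .
\]
\end{lemma}

\begin{lemma}[Approximate Stein identity]\label{lem_stein}
Let $T$ be a symmetric $N\times N$ matrix with $\max_j(T^2)_{jj}\le\tau^2$, where $0<\tau\le1/J$. Then, for every $j$,
\[
\big\|\EE[X_j-(TZ)_j\mid TX+Z]\big\|_\ell\lesssim\gamma\tau+\kappa\tau^{s-1}.
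\]
\end{lemma}

\begin{remark}[Choice of the speeds]
The diagonal of $\Lambda^{-1}$ controls how much $X(t)$ reveals about a single $X_j$, while $|\Lambda u|_1$ controls how fast a partial sum can move. With speeds $n_\psi^{-a}$, the bounds for these two quantities are sums of $n_\psi^{a-1}$ and of $n_\psi^{1-a}$ over the dyadic scales. Only $a=1$ makes both logarithmic in $N$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Barbour et~al.(1989)]{bkr}
Barbour, A. D., Karo\'nski, M. and Ruci\'nski, A. (1989). A central limit theorem for decomposable random variables with applications to random graphs. \emph{J. Combin. Theory Ser. B} 47, 125--145.

\bibitem[Berkes et~al.(2014)]{blw}
Berkes, I., Liu, W. and Wu, W. B. (2014). Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.} 42, 794--817.

\bibitem[Bhattacharjee and Goldstein(2016)]{bg}
Bhattacharjee, C. and Goldstein, L. (2016). On strong embeddings by Stein's method. \emph{Electron. J. Probab.} 21.

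\bibitem[Bonis(2020)]{bonis}
Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 827--860.

\bibitem[Brandt(1986)]{brandt}
Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Adv. Appl. Probab.} 18, 211--220.

\bibitem[Chatterjee(2012)]{chatterjee}
Chatterjee, S. (2012). A new approach to strong embeddings. \emph{Probab. Theory Related Fields} 152, 231--264.

\bibitem[Clara et~al.(2024)]{clara}
Clara, G., Langer, S. and Schmidt-Hieber, J. (2024). Dropout regularization versus $\ell_2$-penalization in the linear model. \emph{J. Mach. Learn. Res.} 25.

\bibitem[Fang and Koike(2023)]{fang}
Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28.

\bibitem[Garsia(1973)]{garsia}
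Garsia, A. M. (1973). \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin.

\bibitem[Gordin(1969)]{gordin}
Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.

\bibitem[G\"otze and Zaitsev(2008)]{gotze}
G\"otze, F. and Zaitsev, A. Yu. (2008). Bounds for the rate of strong approximation in the multidimensional invariance principle. \emph{Teor. Veroyatn. Primen.} 53, 100--123.

\bibitem[Karmakar and Wu(2020)]{karmakar}
Karmakar, S. and Wu, W. B. (2020). Optimal Gaussian approximation for multiple time series. \emph{Statist. Sinica} 30. arXiv:2001.10164.

\bibitem[Koml\'os et~al.(1975, 1976)]{kmt}
Koml\'os, J., Major, P. and Tusn\'ady, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF. I, II. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131, and 34, 33--58.

\bibitem[Ledoux et~al.(2015)]{lnp}
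Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 256--306.

\bibitem[Li et~al.(2026)]{llrw}
Li, J., Lou, Z., Richter, S. and Wu, W. B. (2026). Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894.

\bibitem[Li et~al.(2024)]{lsw}
Li, J., Schmidt-Hieber, J. and Wu, W. B. (2024). Asymptotics of stochastic gradient descent with dropout regularization in linear models. arXiv:2409.07434.

\bibitem[Li and Wu(2026)]{liwu}
Li, X. and Wu, W. B. (2026). Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes. arXiv:2612.25775.

\bibitem[Mou et~al.(2020)]{mou}
Mou, W., Li, C. J., Wainwright, M. J., Bartlett, P. L. and Jordan, M. I. (2020). On linear stochastic approximation: fine-grained Polyak--Ruppert and non-asymptotic concentration. arXiv:2004.04719.

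\bibitem[Otto and Villani(2000)]{otto}
Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 361--400.

\bibitem[Pinelis(1994)]{pinelis}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

\bibitem[Polyak and Juditsky(1992)]{polyak}
Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.

\bibitem[Rio(2009)]{rio}
Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 146--163.

\bibitem[Srivastava et~al.(2014)]{srivastava}
Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I. and Salakhutdinov, R. (2014). Dropout: a simple way to prevent neural networks from overfitting. \emph{J. Mach. Learn. Res.} 15, 1929--1958.

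\end{thebibliography}

\appendix

\section{Two Standard Facts}

\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality, in moment form.} A sum of independent centered real variables, each bounded by $M$ and with total variance $v^2$, has $L^\ell$-norm at most $C_\ell(v+M)$.
\item[(F2)] \emph{Gaussian shifts.} If $G$ is standard Gaussian and $h$ is an independent random vector, there is a standard Gaussian $G'$ with $\PP(G'\ne G+h)\le\EE|h|$. Indeed, for fixed $h$ the total variation distance between $\N(h,I)$ and $\N(0,I)$ is $\PP(|\N(0,1)|\le|h|/2)\le|h|$. Average over $h$ and take a maximal coupling.
\end{itemize}

\section{Proofs in Section~\ref{sec_gmc}}

\begin{proof}[Proof of Theorem~\ref{thm_gmc}]
For a unit vector $v$ and a random vector $Y\in L^q$,
\begin{equation}\label{eq_smooth}
\|v+Y\|_q^2\le1+2v^\top\EE Y+(q-1)\|Y\|_q^2.
\end{equation}
This is clear for constant $Y$. Otherwise $\phi(t)=\EE|v+tY|^q$ is positive, and H\"older's inequality gives
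\[
\phi''(t)\le q(q-1)\EE\big[|v+tY|^{q-2}|Y|^2\big]\le q(q-1)\phi(t)^{1-2/q}\|Y\|_q^2 .
\]
Since $2/q\le1$, we get $(\phi^{2/q})''\le\frac2q\phi^{2/q-1}\phi''\le2(q-1)\|Y\|_q^2$, and Taylor's formula yields \eqref{eq_smooth}.

Take $Y=-\alpha z_1z_1^\top v$. By Assumption~\ref{asm_rate}, $\|A_1v\|_q<1$, so $r<1$ by compactness of the sphere. Conditioning on one factor at a time gives $\|A_k\cdots A_1v\|_q\le r^k|v|$, which is the contraction. For a smaller exponent, the constant $r$ can only decrease and the same conditioning applies.

It follows that the first of the sums
\[
\theta_k^\circ=\sum_{j\le k}A_k\cdots A_{j+1}b_j,\qquad \theta_k^{[a]}=\sum_{a<j\le k}A_k\cdots A_{j+1}b_j\quad(k\ge a)
\]
converges absolutely, in $L^q$ and almost surely. It is a centered stationary solution of \eqref{eq_affine}, and we set $\beta_k^\circ=\breve\beta+\theta_k^\circ$. The second sum is the solution restarted from $0$ at time $a$, and
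\begin{equation}\label{eq_restart}
\|\theta_k^\circ-\theta_k^{[a]}\|_q\lesssim r^{k-a}.
\end{equation}
Finally, $\theta_k-\theta_k^\circ=A_k\cdots A_1(\theta_0-\theta_0^\circ)$ and $\EE\|A_k\cdots A_1\|\le d\,r^k$. Hence, almost surely,
\begin{equation}\label{eq_forget}
\sum_{k\ge1}|\theta_k-\theta_k^\circ|<\infty\qquad\text{for all }\theta_0\in\RR^d.
\end{equation}
Thus $\beta_k\Rightarrow\pi_\alpha$ from every initial law, which also proves uniqueness.
\end{proof}

\section{Proofs in Section~\ref{sec_average}}

\subsection{Martingale and Block Decomposition}

Let $\bar A=\EE A_1$, so that $\|\bar A\|\le r$, and put $P=(I-\bar A)^{-1}$. Both
\[
w_k=P(\theta_k^\circ-\bar A\theta_{k-1}^\circ)\qquad\text{and}\qquad w_k^{[a]}=P(\theta_k^{[a]}-\bar A\theta_{k-1}^{[a]})\quad(k>a)
\]
are martingale differences for $(\F_k)$. Telescoping gives
\begin{equation}\label{eq_telescope}
\sum_{k=1}^nw_k=\sum_{k=1}^n\theta_k^\circ+P\bar A(\theta_n^\circ-\theta_0^\circ).
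\end{equation}
The last term is bounded in $L^2$. It is also $o(n^{1/q})$ almost surely, by stationarity and the Borel--Cantelli lemma. Since $\Cov(\theta_k^\circ,\theta_0^\circ)=\bar A^k\Cov(\theta_0^\circ)$ for $k\ge0$, the series $\Sigma$ converges absolutely and equals $\lim_nn^{-1}\Cov(\sum_{k=1}^n\theta_k^\circ)$. By \eqref{eq_telescope}, $\Sigma=\Cov(w_1)$. In view of \eqref{eq_forget} and \eqref{eq_telescope}, it suffices to prove Theorems~\ref{thm_clt} and~\ref{thm_sip} with $w_k$ in place of $\beta_k-\breve\beta$.

For a block length $m$, let $B_j=\{(j-1)m+1,\dots,jm\}$ and $\omega_j=(\xi_k)_{k\in B_j}$. Restarting at the beginning of the current block, or of the previous one, defines
\[
Y_j=\sum_{k\in B_j}w_k,\qquad R_j=\sum_{k\in B_j}w_k^{[(j-1)m]},\qquad R_j+V_j=\sum_{k\in B_j}w_k^{[(j-2)m]}.
\]
Here $R_j=R(\omega_j)$ and $V_j=V(\omega_{j-1},\omega_j)$ for functions $R,V$ not depending on $j$. The martingale property and \eqref{eq_restart} give
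\begin{equation}\label{eq_blocks}
\begin{gathered}
\EE[Y_jY_k^\top]=\One_{\{j=k\}}m\Sigma,\qquad \|Y_j\|_q+\|R_j\|_q\lesssim m,\\
\|Y_j-R_j\|_q+\|V_j\|_q\lesssim1,\qquad \|Y_j-R_j-V_j\|_q\lesssim r^m.
\end{gathered}
\end{equation}

\subsection{Proof of Theorem~\ref{thm_clt}}

\begin{proof}
The $Y_j-R_j$ are martingale differences, so
\[
n^{-1/2}\Big\|\sum_{k=1}^nw_k-\sum_{j=1}^{\lfloor n/m\rfloor}R_j\Big\|_2\lesssim m^{-1/2}+(m/n)^{1/2}.
\]
For fixed $m$, the $R_j$ are i.i.d.\ and centered, and their sum divided by $\sqrt n$ tends in law to $\N(0,\Cov(R_1)/m)$. By \eqref{eq_blocks}, $\Cov(R_1)/m\to\Sigma$. Let $n\to\infty$ and then $m\to\infty$ in the characteristic functions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_sip}}

We first bound the probability of a large block. The summation over remaining sums is in the style of \citet{garsia}.

\begin{lemma}[Tail of a block]\label{lem_tail}
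For all $m\ge1$ and $y>0$,
\[
\PP\Big(\sum_{k=1}^m|w_k|>y\Big)\lesssim m\,\EE\min\Big\{\frac{|\theta_0^\circ|}{y},\frac{|\theta_0^\circ|^{q+1}}{y^{q+1}}\Big\}+\Big(\frac my\Big)^{q+1}.
\]
\end{lemma}

\begin{proof}
Put $\Theta_k=\sum_{i=k}^m|\theta_i^\circ|$. Since $\sum_{k=1}^m|w_k|\lesssim\Theta_0$, it suffices to bound $\PP(\Theta_0>2y)$. We have
\[
y\,\One_{\{\Theta_0>2y\}}\le\sum_{k=0}^m|\theta_k^\circ|\,\One_{\{\Theta_k>y\}},
\]
because the terms of $\Theta_0$ omitted on the right form a final segment with sum at most $y$. The identity $\theta_i^\circ=\theta_i^{[k]}+A_i\cdots A_{k+1}\theta_k^\circ$ gives $\EE[\Theta_k^q\mid\F_k]\lesssim m^q+|\theta_k^\circ|^q$. Therefore
\[
\PP(\Theta_k>y\mid\F_k)\lesssim\min\{1,|\theta_k^\circ|^q/y^q\}+(m/y)^q.
\]
Take expectations in the first display.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sip}]
Almost surely $w_k$ lies in the range of $\Sigma$, so there is nothing to prove if $\Sigma=0$. Otherwise multiply $P$ on the left by the pseudo-inverse of $\Sigma^{1/2}$ and work in that range. We may thus assume $\Cov(w_k)=I$. The components of $\zeta_k$ in the kernel of $\Sigma$ can be added independently at the end.

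Let $n$ run through the powers of $2$. Call random variables $\Delta_n\ge0$ \emph{negligible} if $\sum_n\PP(\Delta_n>\varepsilon n^{1/q})<\infty$ for every $\varepsilon>0$. This property is preserved by finite sums. It holds if $\EE\Delta_n\lesssim n^{1/q-c}$ for some $c>0$, and it is unaffected by events of probability $O(n^{-c})$. In Steps 1--4 we construct, for each large $n$, i.i.d.\ standard Gaussian vectors $\zeta_1,\dots,\zeta_n$ such that
\begin{equation}\label{eq_goal}
\max_{i\le n}\Big|\sum_{k=1}^i(w_k-\zeta_k)\Big|\quad\text{is negligible}.
\end{equation}

Since $q>2$, we can fix $s$ with $2<3-2/q<s<\min\{q,3\}$. For a small $\eta>0$, let $m$ be the power of $2$ in $[n^\eta,2n^\eta)$, and put
\[
N=n/m,\qquad \lambda=n^{1/q}m^{-1/q^2},\qquad \rho=m\lambda^{-q}.
\]
Then $N\rho=m^{1/q}$ and $N\rho^{1-1/q}=\lambda$. We fix $\eta$ so small that, for large $n$,
\begin{equation}\label{eq_eta}
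m^q\le\lambda,\qquad m^2n^{(3-s)/2}\le\lambda,\qquad m\rho^{1-2/q}\sqrt n\le\lambda,\qquad m^2\lambda\le\sqrt n .
\end{equation}
This is possible because for $m=1$ each inequality holds with a power of $n$ to spare. Note that $r^m$ decays faster than every power of $n$.

\textbf{Step 1: large blocks are rare.} Call $j$ \emph{large} if $|R_j|>\lambda$, and let
\[
E_j=\big\{\max(|R_{j-1}|,|R_j|,|V_j|)>\lambda\big\}.
\]
The minimum in Lemma~\ref{lem_tail} is at most $|\theta_0^\circ|^q/y^q$, so $\PP(|Y_j|>\lambda/2)\lesssim\rho$. By \eqref{eq_blocks} and Markov's inequality, $\PP(E_j)\lesssim\rho$. Moreover,
\begin{equation}\label{eq_max}
\max_{1\le j\le N}\sum_{k\in B_j}|w_k|\quad\text{and}\quad\max_{1\le j\le N}|R_j|\quad\text{are negligible}.
\end{equation}
Indeed, by Lemma~\ref{lem_tail} the first maximum exceeds $\varepsilon n^{1/q}$ with probability at most
\[
C_\varepsilon\Big(\EE\min\big\{|\theta_0^\circ|\,n^{1-1/q},\,|\theta_0^\circ|^{q+1}n^{-1/q}\big\}+m^qn^{-1/q}\Big).
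\]
Splitting at $n=|\theta_0^\circ|^q$ shows that the minima sum to $O(|\theta_0^\circ|^q)$ over dyadic $n$. The last term is at most $m^{-1/q^2}$ and is also summable. For the second maximum, use in addition $\|\max_j|Y_j-R_j|\|_q\lesssim N^{1/q}$.

\textbf{Step 2: resample the large blocks.} Let $\nu$ be the law of $\omega_j$ conditioned on $|R_j|\le\lambda$. For $0\le j\le N$, let $\tilde\omega_j$ be a fresh sample from $\nu$ if $j$ is large, and let $\tilde\omega_j=\omega_j$ otherwise. Given any value of
\[
Q_j=R_j\One_{\{|R_j|>\lambda\}},
\]
the block $\tilde\omega_j$ has law $\nu$. Hence the sequence $(\tilde\omega_j)$ is i.i.d.\ and \emph{independent of} $(Q_j)$. Put
\[
\tilde V_j=V(\tilde\omega_{j-1},\tilde\omega_j),\qquad W_j=R(\tilde\omega_j)+\tilde V_j\One_{\{|\tilde V_j|\le\lambda\}}.
\]
The $W_j$ are $1$-dependent and bounded by $2\lambda$, and $W_j=R_j+V_j$ outside $E_j$. For large $n$, the density of $\nu$ with respect to the law of $\omega_j$ is at most $2$. Thus $\|R(\tilde\omega_j)\|_q\lesssim m$ and $\|\tilde V_j\|_q\lesssim1$. Now
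\[
|R_j+V_j-W_j-Q_j|\le|R(\tilde\omega_j)|\One_{\{Q_j\ne0\}}+(|V_j|+|\tilde V_j|)\One_{E_j}.
\]
Using independence for the first term and H\"older's inequality for the second,
\begin{equation}\label{eq_err1}
\EE\sum_{j=1}^N|Y_j-W_j-Q_j|\lesssim N\big(r^m+m\rho+\rho^{1-1/q}\big)\lesssim\lambda .
\end{equation}
This error is negligible.

\textbf{Step 3: couple the bounded part.} Let $\mu=\EE W_1$ and $X_j=(W_j-\mu)/\sqrt m$. H\"older's inequality on $E_j$, together with \eqref{eq_blocks}, gives
\[
\|W_j-Y_j\|_a\lesssim m\rho^{1/a-1/q},\qquad 1\le a\le q.
\]
The case $a=1$ yields $|\mu|\lesssim m\rho^{1-1/q}$. The case $a=q/(q-1)$, paired with $\|W_j\|_q+\|Y_j\|_q\lesssim m$, yields
\[
\big\|m\,\EE[X_jX_k^\top]-\EE[Y_jY_k^\top]\big\|\lesssim m^2\rho^{1-2/q}.
\]
So \eqref{eq_hyp} holds with $J=4\lambda/\sqrt m$, $\kappa\lesssim m^{3/2}$ and $\gamma\lesssim m\rho^{1-2/q}\to0$. Apply Proposition~\ref{prop_flow} with $Z$ independent of everything so far. It gives a standard Gaussian $G$, independent of $(Q_j)$, such that by \eqref{eq_eta}
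\begin{equation}\label{eq_err2}
\Big\|\max_{i\le N}\Big|\sum_{j=1}^i(W_j-\mu-\sqrt m\,G_j)\Big|\Big\|_\ell\lesssim N^{1/\ell}\lambda\log^2n .
\end{equation}
This error is negligible once we fix $\ell>q^2/\eta$.

\textbf{Step 4: absorb the large blocks.} Divide $\{1,\dots,N\}$ into $m$ intervals of equal length. Let $h_j$ be the average of $\mu+Q_k$ over the interval containing $j$. Since the $Q_k$ are independent, the probability that some interval contains two large indices is $\lesssim m(N\rho/m)^2=m^{2/q-1}$. Outside this event,
\begin{equation}\label{eq_err3}
\max_{i\le N}\Big|\sum_{j=1}^i(\mu+Q_j-h_j)\Big|\le\max_{1\le j\le N}|R_j|,
\end{equation}
because $\mu$ cancels and the sum vanishes at the end of each interval. This error is negligible by \eqref{eq_max}.

The vector $h=(h_1,\dots,h_N)$ is independent of $G$ and satisfies $|h|\le(m/N)^{1/2}\sum_j|\mu+Q_j|$. Since $\EE|\mu+Q_j|\lesssim m\rho^{1-1/q}$,
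\[
\EE|h|/\sqrt m\lesssim m\lambda/\sqrt N\le m^{-1/2}.
\]
By (F2), there is a standard Gaussian $G'$ with $\sqrt m\,G'=\sqrt m\,G+h$ outside an event of probability $O(m^{-1/2})$. When this equality holds,
\[
Y_j-\sqrt m\,G_j'=(Y_j-W_j-Q_j)+(W_j-\mu-\sqrt m\,G_j)+(\mu+Q_j-h_j).
\]
By \eqref{eq_err1}--\eqref{eq_err3}, the largest partial sum of these vectors is negligible.

Now sample i.i.d.\ standard Gaussian vectors $\zeta_1,\dots,\zeta_n$ from their conditional law given the block sums $\sum_{k\in B_j}\zeta_k=\sqrt m\,G_j'$. An incomplete block contributes at most $\max_j\sum_{k\in B_j}|w_k|+m\max_k|\zeta_k|$ to \eqref{eq_goal}. The first term is negligible by \eqref{eq_max}, and the second has mean $O(m\log n)$. This proves \eqref{eq_goal}.

\textbf{Step 5: concatenate.} By \eqref{eq_restart}, $\sum_{k>a}|w_k-w_k^{[a]}|$ is bounded in $L^q$. Hence \eqref{eq_goal} also holds for $w_k^{[0]}$, and is then a property of the joint law of $(\xi_k,\zeta_k)_{1\le k\le n}$ alone. Use this joint law on the time stretch $(n,2n]$, independently for the different large dyadic $n$, and choose the finitely many remaining $\zeta_k$ independently. Each of the sequences $(\xi_k)$ and $(\zeta_k)$ is then i.i.d. Passing back from $w_k^{[n]}$ to $w_k$, we see that
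\[
\max_{n<i\le2n}\Big|\sum_{k=n+1}^i(w_k-\zeta_k)\Big|
\]
is negligible. By the Borel--Cantelli lemma it is $o(n^{1/q})$ almost surely. Summing over the dyadic stretches completes the proof.
\end{proof}

\section{Proofs in Section~\ref{sec_flow}}\label{app_flow}

\subsection{Proof of Lemma~\ref{lem_haar}}

\begin{proof}
Each index $j$ lies in the support of exactly $L$ Haar vectors, and $\psi_j^2=1/n_\psi$ for each of them. Thus $(\Lambda^{-1})_{jj}=\sum_\psi n_\psi\psi_j^2=L$.

In the expansion $u=\sum_\psi(u^\top\psi)\psi$, only the $L$ vectors whose support contains $i$ contribute. Each such term has at most $n_\psi$ nonzero entries, all bounded by $1$. The matrix $\Lambda C_t$ multiplies it by $e^{-t/n_\psi}/n_\psi\le e^{-t/N}/n_\psi$, and $I-C_t$ multiplies it by a number in $[0,1]$. Both inequalities follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_stein}}

\begin{proof}
Write $U=TX=\sum_kT_kX_k$, where $T_k:\RR^d\to(\RR^d)^N$ is the $k$-th block column of $T$. Then $\|T_k\|\le\tau$ and $(TZ)_j=T_j^\top Z$. Let $\ell'=\ell/(\ell-1)$, let $f$ be bounded and measurable with $\|f(U+Z)\|_{\ell'}\le1$, and put $F(x)=\EE f(x+Z)$. By duality, it suffices to bound
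\begin{equation}\label{eq_defect}
\EE\big[(X_j-T_j^\top Z)f(U+Z)\big]=\EE\big[X_jF(U)-T_j^\top\nabla F(U)\big],
\end{equation}
where the equality is Gaussian integration by parts.

For $a=1,2,3$, put $U_a=\sum_{|k-j|>a}T_kX_k$. Since $\tau J\le1$, the closed ball of radius $7$ about $U_3$ contains $U$, $U_1$ and $U_2$. Let $K$ be the maximum of $|\nabla F|+\|\nabla^2F\|$ on this ball. We claim that $\EE K\lesssim1$. To see this, differentiate
\[
F(x+h)=\EE\big[f(x+Z)\,e^{\langle h,Z\rangle-|h|^2/2}\big]
\]
once or twice in $h$, along unit directions. For $|h|\le14$, the resulting factors multiplying $f(x+Z)$ are bounded in $L^\ell$. The bound does not depend on $N$, since they involve only a projection of $Z$ of dimension at most three. Taking $x=U$ and using H\"older's inequality gives $K\lesssim\EE[|f(U+Z)|^{\ell'}\mid X]^{1/\ell'}$, which proves the claim.

With $\sigma=\sum_{|k-j|\le2}|X_k|$, the segment from $U_1$ to $U$ lies within distance $\tau\sigma$ of $U_2$. Therefore
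\[
\big|F(U)-F(U_1)-\langle U-U_1,\nabla F(U_2)\rangle\big|\le\tau^2\sigma^2K,\qquad |\nabla F(U)-\nabla F(U_2)|\le\tau\sigma K.
\]
By $1$-dependence, $X_j$ is independent of $U_1$, the pair $(X_j,U-U_1)$ is independent of $U_2$, and $\sigma$ is independent of $K$. In particular $\EE[X_jF(U_1)]=0$. Hence \eqref{eq_defect} equals
\[
\sum_{|k-j|\le1}\big(\EE[X_jX_k^\top]-\One_{\{j=k\}}I_d\big)\,T_k^\top\,\EE\nabla F(U_2)
\]
up to an error of norm at most $\tau^2\,\EE[\sigma^3+\sigma]\,\EE K$. The displayed sum is $O(\gamma\tau)$. Since $\tau\sigma\le5$ and $\tau\le1$, we have $\tau^2(\sigma^3+\sigma)\lesssim\tau^{s-1}(\sigma^s+1)$, so the error is $O(\kappa\tau^{s-1})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_flow}}

\begin{proof}
Recall $X(t)$ from \eqref{eq_interp}. Let $t_0=LJ^2$, and let $u$ be the indicator of $\{1,\dots,i\}$.

\textbf{Step 1: from $X$ to $X(t_0)$.} With $a=(I-C_{t_0})u$, we have $u^\top(X-X(t_0))=a^\top X-(S_{t_0}u)^\top Z$. The inequalities $(1-e^{-x})^2\le1-e^{-2x}\le2x$ and Lemma~\ref{lem_haar} give
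\[
|a|^2\le|S_{t_0}u|^2\le2t_0\,u^\top\Lambda u\le2t_0|\Lambda u|_1\le2L^2J^2,\qquad |a|_\infty\le L.
\]
The coordinates of $X_j$ have variance at most $2$. Applying (F1) to each coordinate, separately for even and odd $j$, we obtain
\begin{equation}\label{eq_start}
\|u^\top(X-X(t_0))\|_\ell\lesssim LJ.
\end{equation}

\textbf{Step 2: the flow.} For $t>0$ put $T(t)=C_tS_t^{-1}$. Then
\[
X(t)=S_t\big(T(t)X+Z\big),\qquad \dot X(t)=-\Lambda C_t\big(X-T(t)Z\big).
\]
Define $v_t(x)=\EE[\dot X(t)\mid X(t)=x]$. This is a linear function of $x$ and of $\EE[X\mid X(t)=x]$. By Bayes' formula, the latter is smooth in $(t,x)$, with $x$-derivative $\Cov(X\mid X(t)=x)\,C_tS_t^{-2}$. As $X$ is bounded, $v_t$ is globally Lipschitz, locally uniformly in $t>0$. It therefore generates a smooth flow $\Phi_{t,t'}$ from time $t$ to time $t'$. Put
\[
G(t)=\Phi_{t_0,t}(X(t_0)),\qquad t\ge t_0 .
\]
Then $G(t)$ has the law of $X(t)$. Indeed, for $\varphi\in C_c^\infty$ and $t_1>t_0$, the function $\varphi_t=\varphi\circ\Phi_{t,t_1}$ satisfies $\partial_t\varphi_t+\langle v_t,\nabla\varphi_t\rangle=0$. Thus $\EE\varphi_t(X(t))$ is constant on $[t_0,t_1]$, and so $\EE\varphi(G(t_1))=\EE\varphi(X(t_1))$.

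\textbf{Step 3: the length of the trajectory.} We have $T(t)^2=(e^{2t\Lambda}-I)^{-1}\preceq(2t\Lambda)^{-1}$. By Lemma~\ref{lem_haar}, we may apply Lemma~\ref{lem_stein} with $\tau=(L/t)^{1/2}$ for every $t\ge t_0$. Since $\dot G(t)=v_t(G(t))$ has the law of $v_t(X(t))$, the triangle inequality gives
\begin{align*}
\|u^\top\dot G(t)\|_\ell&\le|\Lambda C_tu|_1\,\max_j\big\|\EE\big[X_j-(T(t)Z)_j\mid T(t)X+Z\big]\big\|_\ell\\
&\lesssim Le^{-t/N}\big(\gamma(L/t)^{1/2}+\kappa(L/t)^{(s-1)/2}\big).
\end{align*}
As $s<3$, integration yields
\[
\int_{t_0}^\infty\|u^\top\dot G(t)\|_\ell\,dt\lesssim L^2\big(\gamma N^{1/2}+\kappa N^{(3-s)/2}\big).
\]
This holds for every $i$, so $G(t)$ converges in $L^\ell$ to a function $G$ of $(X,Z)$. Since $X(t)\to Z$ as $t\to\infty$, the limit $G$ is standard Gaussian. The last display bounds $\|u^\top(X(t_0)-G)\|_\ell$, and adding \eqref{eq_start} completes the proof.
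\end{proof}

\end{document}
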